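# Connected Graph Partitioning with Minimum Size Constraints: Exact Feasibility from the Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies when a graph can be partitioned into many connected parts of prescribed sizes. Let $G$ be a 2-connected graph with $n$ nodes, maximum degree $\Delta$ and algebraic connectivity $\lambda_2$, and put $\rho=\lceil 2\Delta/\lambda_2\rceil$. It is proved that, for an absolute constant $c$, any integers $n_1,\dots,n_k\ge\rho^c$ with sum $n$ are the sizes of a partition of $G$ into connected parts. A randomized algorithm finds the partition in expected polynomial time. Hence, in a 2-connected expander of bounded degree, a constant minimum size makes every size sequence feasible, even with linearly many parts. Examples show that 2-connectivity is needed and that the minimum size must grow at least linearly in $\rho$.

## 1 Introduction

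Let $G=(V,E)$ be a connected graph with $n$ nodes, and let $k,\alpha\ge2$ be integers. Cordero, Miniguano-Trujillo, Recalde, Torres and Vaca [9] seek a partition of $V$ into $k$ connected sets, each with at least $\alpha$ nodes, that minimizes the cost of the induced edges. The inequality $k\alpha\le n$ is necessary for feasibility. The question addressed here is when it is sufficient.

The question arises in the column generation method of [9]. After one part has been chosen, each remaining component with $p$ nodes is assumed to admit $\lfloor p/\alpha\rfloor$ parts, and spectral clustering is used to divide it. In general this number is only an upper bound, as a star shows. Deciding whether it is attained is NP-complete already for $\alpha=3$, by a result of Dyer and Frieze [11]. It is therefore natural to ask whether the spectrum can certify the bound.

Regarding exact sizes, Győri [13] and Lovász [18] proved that a $k$-connected graph has a partition into $k$ connected parts with prescribed sizes and roots. Hajiaghayi et al. [15] recently gave a polynomial algorithm for it. This theorem never yields more than $\Delta$ parts. For unrestricted $k$, Casel et al. [8] approximated the best minimum size within a factor of 3, and Borndörfer et al. [5] obtained constant-factor balance in graphs without large induced stars. Graphs that realize every size sequence have also been studied [2], and they include all graphs with a Hamilton path.

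On the spectral side, Brouwer and Haemers [7] gave conditions for perfect matchings. Draganić et al. [10] proved that a $d$-regular graph is Hamiltonian if its nontrivial adjacency eigenvalues have modulus at most $d/C$, for a large constant $C$. Bradač and Janzer [6] and Müyesser [21] allow weaker gaps in regular graphs of large degree. These results do not cover weak expanders of small degree. Such graphs can be far from Hamiltonian: if every edge of a cubic expander is subdivided once, each path misses about a fifth of the nodes or more.

The present work assumes only that, for an integer $\rho\ge2$, the cuts of $G$ satisfy

$$
|\delta(U)|\ \ge\ \frac{\Delta}{\rho}\,|U|\qquad\text{for all }U\subset V\text{ with }|U|\le n/2. \tag{1}
$$

This holds whenever $\rho\ge 2\Delta/\lambda_2$. The main result, Theorem 8, is that **a 2-connected graph satisfying (1) has a connected partition with any prescribed sizes that are at least $\rho^c$ and sum to $n$**. The constant $c$ is absolute, so the threshold depends on neither $n$ nor $k$. The partition is found in expected polynomial time. Roots are not prescribed, general edge costs are not optimized, and no attempt is made to keep $c$ small.

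The proof first arranges the graph as a chain of small connected blocks, which gives the sizes up to a bounded error. Reserved nodes then correct all errors at once, in the spirit of the absorbing method [23]. Other borrowed ideas are the local lemma over connected sets [4, 12], random walks for building minors [16, 17], Pósa rotations [22], and a depth-first search argument [3].

Section 2 fixes the notation and tools. Section 3 constructs the chain, and Section 4 obtains exact sizes. Section 5 returns to the problem of [9] and tests the hypotheses, and Section 6 concludes.

## 2 Notation and Preliminaries

Graphs are simple unless called multigraphs. For a node set $U$, let $\delta(U)$ be its cut and $N(U)$ its set of neighbors outside $U$. A set is *connected* if it induces a connected subgraph, and $[k]=\{1,\dots,k\}$.

Let $L$ be the Laplacian matrix and $\lambda_2$ its second smallest eigenvalue. For $h=\min_{0<|U|\le n/2}|\delta(U)|/|U|$, the Cheeger inequalities [1, 19] state that

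$$
h^2/(2\Delta)\le\lambda_2\le 2h. \tag{2}
$$

For an integer $R\ge2$, an *$R$-expander* is a graph with $\Delta\le R$ and $|\delta(U)|\ge|U|/R$ whenever $|U|\le n/2$. All constants hidden in $O(1)$ are absolute.

### 2.1 A local lemma for connected sets

Consider events determined by independent variables, and write $B\sim B'$ if two distinct events share a variable. Suppose that numbers $x_B\in(0,1)$ satisfy $\Pr(B)\le x_B\prod_{B'\sim B}(1-x_{B'})$ for every $B$. Then the Moser–Tardos algorithm avoids all the events after at most $\sum_B x_B/(1-x_B)$ resamplings in expectation [20]. Any further event $A$ holds in its output with probability at most $\Pr(A)\prod_{B\sim A}(1-x_B)^{-1}$ [14, Theorem 2.2].

**Lemma 1.** *Let $H$ be a graph with $\nu\le n$ nodes and maximum degree at most $Q$, where $Q\ge2$. Let its nodes carry independent random variables. For each nonempty connected set $X$, let $B_X$ be an event determined by the variables on $X\cup N(X)$, with*
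$$\Pr(B_X)\le(4Q)^{-4|X|}.$$
*Then some outcome avoids every $B_X$. If the variables can be sampled in time $n^{O(1)}$ and $B_X$ can be tested in time $2^{|X|}n^{O(1)}$, an algorithm with expected polynomial running time finds such an outcome with probability at least $1-1/(100\nu)$.*

*Proof.* A node lies in at most $Q^{2j-2}$ connected sets of size $j$, since each is traced by a closed walk of length $2j-2$. Put $y=1/(8Q^2)$ and $x_X=y^{|X|}$. The sum of $x_X$ over the sets containing a given node is at most $2y$.

At most $2Q^2|X|$ nodes lie within distance two of $X$, so the numbers of the events sharing a variable with $B_X$ sum to at most $|X|/2$. As $1-x\ge4^{-x}$ on $[0,1/2]$, the corresponding product is at least $2^{-|X|}$. Since $x_X2^{-|X|}=(4Q)^{-2|X|}$, the condition above holds.

For the algorithm, let $j_0$ be least with $(4Q)^{j_0}\ge4\nu$, and resample only the events with $|X|\le j_0$. There are at most $j_0\nu(4\nu)^2$ of them, and they can be listed and tested in polynomial time. Some other event holds in the output with probability at most

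$$
\sum_{j>j_0}\nu Q^{2j}2^j(4Q)^{-4j}\le\frac{\nu}{(4\nu)^2}\sum_{j\ge2}8^{-j}<\frac1{100\nu}.\qquad\square
$$

### 2.2 Reduction to small degree and shallow trees

**Lemma 2.** *A graph satisfying (1) has a spanning $R$-expander with $R=O(\rho^3)$, which is 2-connected if the original graph is.*

*Proof.* Let $K\ge1000$ be a large integer constant and $R=4K\rho^3$. If $\Delta<2K\rho^3$, take $G$ itself. Otherwise put $d_j=\Delta/2^j$, and choose $J$ with $K\rho^3\le d_J<2K\rho^3$. Spanning subgraphs $G=G_0\supseteq\dots\supseteq G_J$ will be constructed whose cuts satisfy

$$
\left|\frac{|\delta_j(U)|}{d_j}-\frac{|\delta_{j-1}(U)|}{d_{j-1}}\right|\le d_j^{-1/3}|U|\qquad\text{for all }U\subseteq V. \tag{3}
$$

Observe that $\sum_{j\le J}d_j^{-1/3}\le5d_J^{-1/3}\le1/(2\rho)$. Hence (3) for the earlier steps, applied to single nodes, shows that $G_{j-1}$ has maximum degree at most $2d_{j-1}=4d_j$.

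Keep each edge of $G_{j-1}$ independently with probability $1/2$, and assign its coin to one of its ends. By Hoeffding's inequality, (3) fails for a given $U$ with probability at most
$$2\exp(-d_j^{1/3}|U|/2)\le(16d_j)^{-4|U|}.$$
Lemma 1 gives (3) for all sets connected in $G_{j-1}$. Summing over components gives it for all sets.

Thus $G_J$ has maximum degree at most $R$, and $|\delta_J(U)|\ge d_J|U|/(2\rho)>|U|$ for $0<|U|\le n/2$. It has no cut node, since the smallest component $U$ left by a cut node would satisfy $|\delta_J(U)|\le|U|$. $\square$

**Lemma 3.** *Let $G$ be an $R$-expander, let $2\le m\le n/2$ be an integer, and put $D=2\lceil R^2\log_2m\rceil+1$. Then $V$ can be partitioned into rooted subtrees of $G$, each with between $m$ and $2Rm$ nodes, in which every path from the root has at most $D$ nodes.*

*Proof.* Put $r=(D-1)/2$. Since $|N(U)|\ge|U|/R^2$ for $|U|\le n/2$, every ball of radius $r$ has at least $m$ nodes. Choose a maximal set of nodes with pairwise distances greater than $2r$, and grow a breadth-first forest from it. Each tree has depth at most $2r$ and contains a ball of radius $r$.

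From each tree, repeatedly cut off a lowest subtree with at least $m$ nodes. Such a subtree has at most $1+R(m-1)$ nodes. When fewer than $m$ nodes remain, join them to the last piece. Root every piece at its highest node. $\square$

These trees are called *cells*. Let $T_v$ consist of $v$ and its descendants in its cell. Given a positive integer $s<m$, the node $v$ is *light* if $|T_v|\le s$, and *heavy* otherwise. The heavy nodes of a cell $Z$ form a subtree containing its root. Since $\sum_{v\in Z}|T_v|\le D|Z|$,

$$
Z\text{ has at most }D|Z|/s\text{ heavy nodes.} \tag{4}
$$

The union of a set $X$ of cells is denoted by $U_X$.

## 3 Chains of Connected Blocks

A *chain* is a partition of the nodes into a sequence of connected sets, called *blocks*, in which consecutive blocks are joined by an edge. A chain with small blocks is obtained by contracting $G$ to a much stronger expander and finding a dominating cycle there.

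### 3.1 Dominating cycles in strong expanders

Under stronger numerical hypotheses, [10] provides a Hamilton cycle. The following weaker conclusion is sufficient and has a short constructive proof.

**Lemma 4.** *Let $t\ge1$ be an integer, and let $\Gamma$ be a graph with at least $50t$ nodes such that*

*(a) $|N(X)|\ge2|X|$ whenever $|X|<t$;*

*(b) any two disjoint sets of $t$ nodes are joined by an edge.*

*Then a cycle containing a maximal independent set of $\Gamma$ can be found in polynomial time.*

*Proof.* By (a) and (b), $\Gamma$ is connected. By (b), an induced path has at most $2t$ nodes, and an independent set has fewer than $2t$. Fix a maximal independent set $I$.

If a path $v_1\dots v_r$ has $v_r$ adjacent to $v_i$, its *rotation at $v_i$* is the path $v_1\dots v_iv_rv_{r-1}\dots v_{i+1}$. Two operations are needed.

*Closing.* The nodes of a path $P$ with $2\le|P|\le45t$ lie on a cycle with at most $|P|+3t$ nodes.

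To prove this, let $W$ be a largest component of $\Gamma-P$. If $|W|<t$, the components of $\Gamma-P$ could be grouped into two sets of at least $t$ nodes, contrary to (b). So $|W|\ge t$, and by (b) fewer than $t$ nodes lie outside $P\cup W$.

Store $P$. Apply all rotations to every stored path, and store a result whenever its last node is new. Let $S$ be the resulting set of last nodes, and suppose that no node of $S$ has a neighbor outside $P$.

Then each $y\in N(S)$ is next to a node of $S$ on $P$. Indeed, every edge deleted in producing a stored path has an end in $S$. If $y$ were not next to $S$ on $P$, it would therefore keep its original path neighbors in every stored path. A rotation at $y$ would then put one of them in $S$, a contradiction.

The last node of $P$ lies in $S$ and has only one path neighbor, so $|N(S)|<2|S|$. By (a), $|S|\ge t$. Then (b) gives an edge from $S$ to $W$, contrary to the supposition.

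Thus some stored path ends at a node with a neighbor outside $P$. If it has a neighbor in $W$, stop. Otherwise append an outside neighbor and repeat, keeping the same $W$. Afterwards do the same at the other end. Fewer than $t$ nodes are appended in total. Both ends now have neighbors in $W$, and a shortest path in $W$ between such neighbors closes the cycle with at most $2t$ further nodes.

*Shortening.* A cycle $C$ with $40t\le|C|\le45t$ can be replaced by a shorter cycle containing $I\cap C$.

To prove this, take $8t$ disjoint arcs of five nodes on $C$, and retain $6t$ of them that avoid $I$. Run a depth-first search in which each retained arc is unvisited, on a stack, or finished. The $j$-th arc of the stack carries a path with $|C|-j$ nodes. This path contains $I\cap C$, contains every retained arc other than the first $j$ of the stack as a subpath, and ends at a node of the $j$-th arc, called its *tip*. The rules are as follows.

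- If the stack is empty, push an unvisited arc. Its path is $C$ minus the middle node of the arc.
- If the top tip is adjacent to the middle node of an unvisited arc, rotate the top path at that node and delete the new last node. Push that arc with the resulting path.
- Otherwise pop the top arc and declare it finished.

These rules preserve the stated properties. No tip of a finished arc is adjacent to the middle node of an unvisited arc. When exactly $t$ arcs are finished, (b) therefore leaves fewer than $t$ unvisited, and the stack holds more than $4t$ arcs. Closing the top path gives a cycle shorter than $C$.

Finally, begin by closing a single edge, and maintain a cycle with fewer than $40t$ nodes. If $x\in I$ is missing from it, follow a shortest path from $x$ to the cycle and continue around the cycle. This path has fewer than $42t$ nodes. Close it, and shorten until fewer than $40t$ nodes remain. Each round adds a node of $I$ and loses none. $\square$

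### 3.2 Contraction assisted by the spectral gap

**Theorem 5.** *Every $R$-expander has a chain whose blocks have at most $R^{O(1)}$ nodes.*

*Proof.* For an integer $m$, take $D$ from Lemma 3 and define

$$
\begin{gathered}
b=200R,\qquad \ell=\lceil4R^4\ln(8b^2)\rceil,\qquad s=8b^2(\ell+1)D,\\
\Lambda=2D+\ell,\qquad Q=R^{2\Lambda+1},\qquad g=\lceil80b^3\ln(4Q)\rceil .
\end{gathered}
$$

The numbers $\ell,s,\Lambda,g$ are bounded by polynomials in $R$ and $\log m$. Hence some $m=R^{O(1)}$ satisfies

$$
m\ge400\,b\,(\ell+1+2s)\,g\Lambda. \tag{5}
$$

If $n<100Rm$, one block suffices. Otherwise take the cells of Lemma 3, whose number $\nu$ is at least $50$.

*Routes and skeletons.* The matrix $\Pi=\mathrm{Id}-L/(2R)$ is symmetric and stochastic. By (2), its eigenvalues on vectors orthogonal to the constants lie in $[0,1-1/(4R^4)]$.

A *route* of a cell $Z$ has three stages. It follows the tree path from the root of $Z$ to a uniformly random node of $Z$. It then makes a random walk of $\ell$ steps with transition matrix $\Pi$. Last, it follows the tree path to the root of the cell reached. A route has at most $\Lambda$ nodes. Every cell independently samples $g$ routes.

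The *skeleton* of a cell initially consists of its heavy nodes. Process the routes in a fixed order. Follow each route of $Z$, adding its nodes to the skeleton of $Z$, and stop just before the first node in the skeleton of another cell $Z'$, if there is one. In that case, put the edge $ZZ'$ in a graph $\Gamma$ on the cells. The skeletons remain disjoint and connected.

Let $H$ join two cells if their roots are within distance $2\Lambda$ in $G$. Then $\Gamma\subseteq H$, and $H$ has maximum degree at most $Q$. It will be shown that the routes can be chosen with the following property.

> $(\ast)$ If $\emptyset\ne X\subseteq Y$, $|Y|\le100|X|$ and $|Y|\le0.99\nu$, then some cell of $X$ has a $\Gamma$-neighbor outside $Y$.

*One pair $X,Y$.* Fix such a pair. The bounds on the cell sizes give

$$
|U_Y|\le b|U_X|,\qquad |U_Y|\le(1-1/b)n,\qquad |Y|\le100|U_X|/m.
$$

Given a set $\Phi$ of light nodes, say that a route *escapes* $\Phi$ if

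1. its random walk ends outside $U_Y$;
2. its random walk visits no heavy node of $U_Y$;
3. the whole route avoids $\Phi$.

Suppose that $|\Phi|\le g\Lambda|Y|$. Choose $Z\in X$ with probability $|Z|/|U_X|$, and sample a route of $Z$. Its walk starts uniformly in $U_X$, so at each time it occupies any given node with probability at most $1/|U_X|$.

By the eigenvalue bound, condition 1 fails with probability at most
$$\frac{|U_Y|}{n}+e^{-\ell/(4R^4)}\sqrt{\frac{|U_Y|}{|U_X|}}\le1-\frac1b+\frac1{8b}.$$
By (4), condition 2 fails with probability at most
$$\frac{(\ell+1)D|U_Y|}{s|U_X|}\le\frac1{8b}.$$
A light node $v$ lies on one of the two tree paths only if the walk starts or ends in $T_v$. By (5), condition 3 therefore fails with probability at most
$$\frac{(\ell+1+2s)|\Phi|}{|U_X|}\le\frac1{4b}.$$

The route thus escapes with probability at least $1/(2b)$. Call $Z\in X$ *good for* $\Phi$ if a route of $Z$ escapes $\Phi$ with probability at least $1/(4b)$. The good cells cover at least $|U_X|/(4b)$ nodes, so their number is at least

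$$
\frac{|U_X|}{8bRm}\ge\frac{|Y|}{4b^2}. \tag{6}
$$

Now reveal the routes of the cells of $Y$ in processing order. At each step, let $\Phi$ be the set of light nodes on the routes already revealed. A route of $Z\in X$ is *successful* if it escapes the current $\Phi$. A successful route meets no current skeleton of a cell in $Y\setminus\{Z\}$, and it ends at a root outside $U_Y$. It therefore creates a $\Gamma$-edge from $Z$ to a cell outside $Y$.

Call a route of $Z\in X$ *promising* if $Z$ is good for the current $\Phi$. This is determined before the route is revealed, and a promising route succeeds with conditional probability at least $1/(4b)$. The final set $\Phi$ has at most $g\Lambda|Y|$ nodes, and a cell that is good for it is good for every subset of it. By (6), every outcome therefore has at least $g|Y|/(4b^2)$ promising routes. The probability that no route from $X$ succeeds is at most

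$$
\exp\!\big(-g|Y|/(16b^3)\big)\le(4Q)^{-5|Y|}.
$$

*All pairs.* For $Y$ connected in $H$ with $|Y|\le0.99\nu$, let $B_Y$ be the event that some $X\subseteq Y$ with $|Y|\le100|X|$ has no successful route. For larger $Y$, let $B_Y$ be empty. The event depends only on the routes of $Y$, and its probability is at most $2^{|Y|}(4Q)^{-5|Y|}\le(4Q)^{-4|Y|}$. By Lemma 1, all these events can be avoided.

For an arbitrary pair in $(\ast)$, some component $Y'$ of $H[Y]$ has $|Y'|\le100|X\cap Y'|$. Then a cell of $X\cap Y'$ has a $\Gamma$-neighbor outside $Y'$. As $\Gamma\subseteq H$, this neighbor is outside $Y$. This proves $(\ast)$.

*The chain.* Put $t=\lfloor\nu/50\rfloor$, so that $50t\le\nu\le100t$. A set $X$ violating Lemma 4(a) would violate $(\ast)$ with $Y=X\cup N(X)$. Two sets $X,X'$ violating Lemma 4(b) would violate $(\ast)$ with $Y$ the complement of $X'$. Hence $\Gamma$ has a cycle containing a maximal independent set, and every cell off this cycle has a neighbor on it.

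Assign each node outside the skeletons to the skeleton containing its nearest ancestor that lies in one. This gives a partition into connected sets, each with at most $2Rm+g\Lambda s\le3Rm$ nodes. Consequently $\Gamma$ has maximum degree at most $3R^2m$. Merge the set of each cell off the cycle with the set of a neighbor on the cycle. The merged sets, in cycle order, form a chain with blocks of at most $3Rm(1+3R^2m)$ nodes. $\square$

Chains are divided by the following *cutting rule*. Suppose that the blocks have positive weights at most $M$, with total $n_1+\dots+n_k$, and that every $n_i\ge M$. For each $i$, cut after the last block at which the cumulative weight is at most $n_1+\dots+n_i$. Every cumulative error lies in $[0,M)$. So the $i$-th interval is nonempty, and its weight differs from $n_i$ by less than $M$. With Lemma 2 and Theorem 5, this gives a result that does not need 2-connectivity.

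**Corollary 6.** *Let $G$ satisfy (1). For some $M=\rho^{O(1)}$ and all integers $n_1,\dots,n_k\ge M$ with sum $n$, there is a connected partition with $\big||V_i|-n_i\big|<M$ for all $i$.*

## 4 Partitions with Exact Sizes

The remaining errors are corrected by nodes that can join either of two parts and on which no other node depends. This is where 2-connectivity is used.

**Lemma 7.** *For every $R\ge2$ there is an integer $a=R^{O(1)}$ with the following property. Every 2-connected $R$-expander with $n\ge a$ has a set $F\subset V$, a partition $\mathcal A$ of $V\setminus F$ into connected sets called atoms, and a blue graph and a red multigraph on $\mathcal A$, such that:*

*(i) the blue graph is an $a$-expander, and blue neighbors are joined by an edge of $G$;*

*(ii) the red edges correspond bijectively to the nodes of $F$, and the edge of $f\in F$ joins two distinct atoms that contain neighbors of $f$;*

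*(iii) at least $\min\{|X|,|\mathcal A\setminus X|\}$ red edges leave each $X\subseteq\mathcal A$;*

*(iv) $|A|+\deg_{\rm red}(A)\le a$ for every atom $A$.*

*Proof.* With $D$ as in Lemma 3, put
$$s=2R^2D,\qquad\kappa=Rs,\qquad Q=2R^2m,\qquad\mu=m/(32R\kappa^5).$$
Choose $m=R^{O(1)}$ with $\mu\ge40\ln(4Q)$, and set $a=2Rm(1+\kappa+R)$. Take the cells of Lemma 3. Their adjacency graph $H$ has maximum degree at most $Q$.

A *twig* is a maximal subtree $T_v$ with $v$ light. The twigs partition the light nodes. A *pair of a twig* is an ordered pair $(u,v)$ with $u$ in the twig and $uv\in E$. Two twigs are *neighbors* if an edge joins them. A twig has at most $\kappa$ pairs and at most $\kappa$ neighbors.

Each twig independently becomes active with probability $1/(2\kappa)$, chooses one of its pairs uniformly, and colors it red or blue uniformly. The chosen pair $(u,v)$ is *kept* if the twig is active, no neighboring twig is active, and $u,v$ lie in different cells. A given pair between different cells is kept with a given color with probability at least $1/(8\kappa^2)$.

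Let $X$ be a set of cells with $|U_X|\le n/2$. By (4), the heavy nodes of $U_X$ meet at most $|U_X|/(2R)$ edges. So at least $|U_X|/(2R)$ pairs $(u,v)$ *leave* $X$, meaning that $u\in U_X$ and $v\notin U_X$. They belong to at least $|U_X|/(2R\kappa)$ twigs.

Greedily select at least $|U_X|/(4R\kappa^3)$ of these twigs, at pairwise distance at least three in the neighbor relation, and fix one leaving pair of each. For either color, the events that the fixed pairs are kept with that color are independent. The expected number that occur is at least $\mu|X|$. By Chernoff's inequality, the probability that some color has fewer than $|X|$ kept pairs leaving $X$ is at most
$$2e^{-\mu|X|/8}\le(4Q)^{-4|X|}.$$

This event depends only on the twigs in $X$ and in adjacent cells. By Lemma 1, it can be avoided for all connected $X$ with $|U_X|\le n/2$. Regard the kept pairs as colored edges between cells. Summing over components, and passing to the complement if $|U_X|>n/2$, shows that every set $X$ of cells has at least $\min\{|X|,\nu-|X|\}$ edges of each color in its cut. Here $\nu$ is the number of cells. Distinct kept pairs use distinct edges of $G$, so both multigraphs have maximum degree at most $Q$.

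Let $F$ consist of the first nodes $u$ of the kept red pairs. Remove every $T_u$, $u\in F$, from its cell. The rest of each cell is still a tree containing the root. No node of $N(T_u)$ is removed: such a node is heavy, or lies in the same twig outside $T_u$, or lies in an inactive twig.

Since $G-u$ is connected, every component of $G[T_u\setminus\{u\}]$ has a neighbor outside $T_u$. Add the component to the cell of that neighbor. The resulting sets are the atoms, one for each cell. They are connected. They have at most $2Rm(1+\kappa)$ nodes, because each remaining node receives at most $R$ components of fewer than $s$ nodes.

For a kept red pair $(u,v)$, both $v$ and the parent of $u$ stay in their own cells, which gives (ii). Both nodes of a kept blue pair also stay in their own cells. Suppressing parallel blue edges divides each cut by at most $Q\le a$, which gives (i). Properties (iii) and (iv) follow from the bounds above. $\square$

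The complete method can now be stated.

**Algorithm 1** (connected partition with prescribed sizes)

*Input:* a 2-connected graph $G$, an integer $\rho\ge2$ satisfying (1), and sizes $n_1,\dots,n_k$.

1. Replace $G$ by the spanning subgraph of Lemma 2.
2. Compute $F$ and the atoms by Lemma 7.
3. Compute a chain of the blue graph by Theorem 5.
4. Give each atom the weight $\omega(A)=|A|+\frac12\deg_{\rm red}(A)$, and apply the cutting rule to obtain groups of atoms $\mathcal A_1,\dots,\mathcal A_k$.
5. By a bipartite matching, assign each $f\in F$ to a group containing an end of its red edge, so that group $i$ has exactly $n_i$ nodes.

**Theorem 8.** *There is an absolute constant $c$ such that the following holds. Let $G$ be 2-connected and satisfy (1), and let $n_1,\dots,n_k\ge\rho^c$ be integers with sum $n$. Then $V$ has a partition into connected sets $V_1,\dots,V_k$ with $|V_i|=n_i$. Given $G$, $\rho$ and the sizes, it can be found in expected time polynomial in $n$.*

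*Proof.* In Algorithm 1, $a=\rho^{O(1)}$, and each block of the chain has at most $a^{O(1)}$ atoms. Each atom has weight at most $a$, so all blocks have weight at most some $M=\rho^{O(1)}$. Choose $c$ so that $\rho^c\ge(2a+1)M$. In particular $n\ge a$, as Step 2 requires.

The total weight is $n$, so Step 4 gives
$$|\omega(\mathcal A_i)-n_i|<M\qquad\text{for all }i\in[k].$$
Hence every group has at least $2M$ atoms. The union $W_i$ of the atoms of $\mathcal A_i$ is connected in $G$, by Lemma 7(i). Put $r_i=n_i-|W_i|$, so that $\sum_ir_i=|F|$.

Let $I\subseteq[k]$ and $p=\min\{|I|,k-|I|\}$. Let $e(I)$ and $e'(I)$ count the red edges with two ends and with exactly one end in $\bigcup_{i\in I}\mathcal A_i$, respectively. By Lemma 7(iii), $e'(I)\ge2Mp$. The errors $n_i-\omega(\mathcal A_i)$ sum to zero, so their sum over $I$ is at least $-Mp$. Therefore

$$
\sum_{i\in I}r_i=e(I)+\tfrac12e'(I)+\sum_{i\in I}\big(n_i-\omega(\mathcal A_i)\big)\ \ge\ e(I). \tag{7}
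$$

In particular, every $r_i$ is nonnegative. Give group $i$ exactly $r_i$ places, and let each $f\in F$ use the places of the groups containing the ends of its red edge. If the edges of $F'\subseteq F$ meet precisely the groups in $I$, then $|F'|\le e(I)$. So (7) is Hall's condition, and $F$ can be matched onto all the places. Each node added to $W_i$ has a neighbor in $W_i$. The resulting sets are connected and have the required sizes.

It remains to bound the running time. Randomness enters only through Lemma 1, whose sampling and testing assumptions hold in each application. The lemma is used at most $\log_2n$ times in Step 1, with $\nu=n$, and once in each of Steps 2 and 3. The total failure probability is at most $3/100$, and all other operations take polynomial time. By Markov's inequality, a run stopped after a suitable polynomial number of steps succeeds with probability at least $1/2$. The final partition is easily checked, so runs are repeated until one succeeds. $\square$

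## 5 Feasible and Infeasible Instances

Theorem 8 decides feasibility for the problem of [9] in the following range.

**Corollary 9.** *Let $G$ be 2-connected and $\alpha\ge\lceil2\Delta/\lambda_2\rceil^c$. Then $G$ has a partition into $k$ connected parts with at least $\alpha$ nodes each if and only if $k\le\lfloor n/\alpha\rfloor$. If the instance is feasible, has unit costs, and has girth greater than $\lceil n/k\rceil$, its optimal value is $n-k$.*

*Proof.* By (2), condition (1) holds with $\rho=\lceil2\Delta/\lambda_2\rceil$. This integer is at least 2, since $\lambda_2\le n\Delta/(n-1)$ and $n\ge3$. For $k\le\lfloor n/\alpha\rfloor$, apply Theorem 8 with sizes $\lfloor n/k\rfloor$ and $\lceil n/k\rceil$. The converse is immediate. Every feasible partition induces at least $n-k$ edges. Under the girth assumption the parts just found are trees, so they attain this bound. $\square$

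Three families of infeasible instances, all with $n=k\alpha$, show what the hypotheses are needed for.

**The minimum size must grow with $\rho$.** For $k\ge3$, take the complete bipartite graph with sides of $k-1$ and $k\alpha-k+1$ nodes. It is 2-connected and has $\lambda_2=k-1$, so (1) holds with $\rho=3\alpha$. Every part must meet the smaller side, which makes $k$ parts impossible. Thus the threshold $\rho^c$ cannot be replaced by $\rho/3$.

**Cut nodes must be excluded.** Attach a leaf to each node of a cubic expander, which changes the least admissible $\rho$ by at most a constant factor. If all parts have at least two nodes, each leaf lies in the part of its neighbor, so all parts have even size. The instance is infeasible for every odd $\alpha$.

**Both hypotheses must concern the same graph.** Add to the previous example a node $z$ adjacent to all the leaves. The new graph is 2-connected, and it has a spanning subgraph satisfying (1) with bounded $\rho$. Let $\alpha\ge3$ be odd. Every part avoiding $z$ must then contain a node whose leaf lies in the part of $z$. That part has at least $k$ nodes, so the instance is infeasible when $k>\alpha$. In particular, constant vertex expansion without a degree bound cannot replace (1).

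## 6 Conclusions

For 2-connected graphs, a single Laplacian eigenvalue certifies that counting is the only obstruction to a connected partition, once all sizes exceed a fixed power of $\lceil2\Delta/\lambda_2\rceil$. Such partitions can be constructed in expected polynomial time. In this range, the value $\lfloor p/\alpha\rfloor$ used in [9] for a 2-connected remaining component is exact.

The exponent produced by the proof is large, and the algorithm is not proposed as a practical heuristic. It remains open whether a minimum size of $O(\rho)$ suffices, which would match the first example of Section 5. Guarantees for general edge costs are also left open.
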